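# Learning *k*-term DNF Formulas with *k*-term Hypotheses and an Incomplete Membership Oracle

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the number of queries needed to identify a $k$-term DNF formula when every hypothesis must have at most $k$ terms and the membership oracle answers only a random fraction $q$ of the instances. For each fixed $k\ge2$, we show that, ignoring factors polynomial in the number of variables $n$, the optimal exponent of $1/q$ is exactly $\lg\big(k^k/(k-1)^{k-1}\big)$. For each fixed $0<q<1$, we show that monotone targets require $n^{(2+o(1))\lg\lg n}$ queries in the worst case over $k\le n^3$, and that this many suffice. Both lower bounds are unconditional.

## 1 Introduction

Many algorithms for exact learning depend on membership queries, so it is important to know how much of the power of these queries survives when the teacher cannot always answer. In the model of Angluin and Slonim [AS94], each instance is independently and persistently answered "I don't know" with probability $p$. Throughout, we write $q=1-p$.

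Angluin and Slonim show that monotone DNF formulas remain learnable in polynomial time for constant $q$, and Bshouty and Eiron [BE02] obtain time polynomial in $1/q$ as well. Goldman and Mathias [GM92] extend the model to a non-monotone class. They identify a $k$-term DNF formula, and output a $k$-term formula, in time $n^{k^2+O(1+\lg(1/q))}$.

These algorithms all make up for missing answers by putting extra terms in their equivalence queries. With a complete oracle no extra terms are needed. Angluin learns $k$-term DNF formulas with $k$-term hypotheses in polynomial time for fixed $k$ [Ang87], and monotone ones with $O(kn)$ queries for all $k$ [Ang88].

The distinction matters. Goldman and Mathias infer from the hardness result of Pitt and Valiant [PV88] that their membership queries are necessary. That result, however, applies when *every* hypothesis has $k$ terms. We observe in Section 2 that if only the final hypothesis is restricted, then for fixed $k$ no membership queries are needed at all. We therefore ask how far their theorem can be strengthened when all hypotheses have at most $k$ terms.

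Our first main result answers this question for fixed $k\ge2$. Let
$$\beta_k=\frac{k^k}{(k-1)^{k-1}},\qquad \gamma_k=\lg\beta_k .$$
Thus $\gamma_2=2$, $\gamma_3\approx2.75$, and $\gamma_k<\lg(ek)$. We prove that $\Omega(q^{-\gamma_k}/n)$ queries are necessary when $q\le 1/(16k)$ and $n\ge k\lg(1/q)$. We also give an algorithm that uses $O(n^{2k}(n/q)^{\gamma_k})$ queries and time polynomial in $n$ and $1/q$. Together these bounds determine the exponent of $1/q$. Our arguments also establish, for $k$-term hypotheses and with no complexity assumption, the separation that Goldman and Mathias intended.

Our second main result concerns a growing number of terms. For every fixed $0<p<1$, the number of queries needed to learn monotone $k$-term formulas with $k$-term hypotheses, in the worst case over $k\le n^3$, is
$$n^{(2+o(1))\lg\lg n}.$$
So Angluin's algorithm for monotone DNF formulas can be made to tolerate missing answers with polynomially many queries only by enlarging its hypotheses. For fixed $p$, even $k+o(k)$ terms are too few. The upper bound here counts queries only, not running time.

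There are earlier separations between complete and incomplete oracles. Simon [Sim04] proves unconditional separations for two specially constructed classes, and Feldman and Shah [FS09] prove one under cryptographic assumptions. With a complete oracle, Hellerstein and Raghavan [HR05] show that $\log^{3+\epsilon}n$-term DNF formulas need superpolynomially many queries if hypotheses may not be larger than the target. Hellerstein, Kletenik, Sellie and Servedio [HKSS12] give trade-offs between hypothesis size and queries when there are no membership queries. In contrast, our lower bounds apply to standard classes that are easy to learn if either the oracle is complete or (for constant $p$) the hypotheses may have polynomial size.

## 2 Definitions

The target $h_*$ is a DNF formula with at most $k$ terms over $n$ variables. Each instance in $\{0,1\}^n$ is *silent* independently with probability $p$. An *incomplete membership query* on $v$ returns "I don't know" if $v$ is silent, and otherwise returns "yes" or "no" according to $h_*(v)$. An *equivalence query* Equiv$(h)$ returns "yes" if $h$ is equivalent to $h_*$, and otherwise returns an instance on which they differ.

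The learner may be randomized and is told $n$, $k$ and $p$. It *succeeds* when an equivalence query returns "yes". Let $\mathrm{QC}(n,k,p)$ be the least total number of queries within which some learner, using DNF hypotheses of at most $k$ terms, succeeds with probability at least $2/3$ on every target. Define $\mathrm{QC}_{\rm mon}(n,k,p)\le \mathrm{QC}(n,k,p)$ in the same way for monotone targets. The hypotheses need not be monotone.

In our lower bounds each counterexample is a fixed function of the target and the hypothesis. Our upper bounds hold even if counterexamples are chosen by an adversary who knows which instances are silent.

We identify a term with the subcube of instances that it accepts. Variables absent from the term are *free*, and their number is its *dimension*. The *span* of a nonempty set of instances is the smallest cube containing it. We write $y\oplus V$ for $y$ with the variables in $V$ flipped, and $y^\sigma$ for $y$ with the literals of the term $\sigma$ turned on.

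**Observation 1** *If a formula with at most $k$ terms rejects $z$, then it rejects all of some term $\sigma\ni z$ with at most $k$ literals. If a cube $\tau$ contains $z$ and $y$, then $y^\sigma\in\tau\cap\sigma$.*

**Proof:** For each term of the formula, put in $\sigma$ a literal true in $z$ that falsifies it. Every bit of $y^\sigma$ comes from $y$ or from $z$. ■

We can now justify the claim made in the introduction.

**Observation 2** *For fixed $k$, a $k$-term formula equivalent to $h_*$ can be found in polynomial time using only equivalence queries with general DNF hypotheses.*

**Proof:** The algorithm of Blum and Singh [BS90] uses only such queries and finds a DNF formula $h$ equivalent to $h_*$ in time $n^{O(k)}$. Now simulate Angluin's algorithm [Ang87], answering its membership queries with $h$.

To answer an equivalence query on a $k$-term formula $h'$, pick one instance $y$ from each term of $h$ and of $h'$. Compare $h$ with $h'$ on all $y^\sigma$, where $\sigma$ has at most $k$ literals. Both functions have $k$-term formulas, so by Observation 1 this finds a counterexample if there is one. ■

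## 3 Hiding a Term

Our lower bounds use targets that all differ from one reference function on only a few instances. If those instances are silent, the learner must guess terms one at a time. The argument extends Angluin's method of approximate fingerprints [Ang90].

Fix integers $b,d\ge2$, a set $W$ of $bd$ variables called *guards*, and a set of $\Lambda$ *labels*. A *tile* is a pair $(c,S)$ consisting of a label and a set of $d$ guards. A *tiling* $\theta$ is a set of $b$ tiles whose guard sets partition $W$.

Suppose that each tiling has an associated monotone $k$-term formula $f_\theta$. Call an instance *settled* if all the $f_\theta$ agree on it. We say that the $f_\theta$ form a *tiled family* if the following hold.

* **(T1)** There is a function $g$, and for each tile a set of $\ell$ instances called its *footprint*, such that the footprints of the tiles of any tiling $\theta$ are disjoint, and $f_\theta$ differs from $g$ exactly on their union.
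* **(T2)** Each tile has a *test instance*, which $f_\theta$ accepts if and only if the tile is in $\theta$.
* **(T3)** For any $r\ge0$, let $h$ be a DNF formula with at most $k+r$ terms that is correct on all settled instances. Then $W$ is a union of at most $b+r$ sets of size at most $d$. Each of these sets that has size $d$ is the guard set of a tile whose test instance $h$ accepts.

The target is $f_\theta$ for a uniformly random $\theta$. Fix orderings of the instances and of the tiles. The teacher answers Equiv$(h)$ as follows.

1. If $h$ is wrong on a settled instance, return the first such instance.
2. Otherwise *examine*, in order, the tiles whose test instances $h$ accepts. On reaching one that is not in $\theta$, return its test instance.
3. If neither rule returns, give the first counterexample, or "yes" if there is none.

We first treat the case in which all of the target's footprints are likely to be silent.

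**Lemma 1** *If $b\ell q\le1/4$, then a learner that uses $k$-term hypotheses and at most $Q\le\Lambda\binom{bd}{d}/(4b)$ queries succeeds on a tiled family with probability at most $1/2$.*

**Proof:** Consider a reference run, cut off after $Q$ queries, with the same silent instances and the same coins for the learner. Its membership queries are answered according to $g$. Its equivalence queries are answered by rule 1 if possible, and otherwise by the test instance of the first tile whose test instance $h$ accepts. Such a tile exists by (T3) with $r=0$.

This run is independent of $\theta$ and names at most $Q$ tiles. Each belongs to $\theta$ with probability $b/(\Lambda\binom{bd}{d})$, so the probability that any does is at most $1/4$. The probability that some instance in a footprint of $\theta$ is not silent is at most $b\ell q\le1/4$. If neither event occurs, the real run equals the reference run, which does not succeed. ■

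Our first example is the *partition family*. Its formulas have the form used by Pitt and Valiant [PV88] to encode graph colorings. There is one label, $k=b$, and the only variables are the guards. Write $\langle D\rangle$ for the instance in which exactly the guards in $D$ are off. Let
$$f_\theta=\bigvee_{(c,S)\in\theta}\ \bigwedge_{w\notin S}w ,$$
so that $f_\theta$ accepts $\langle D\rangle$ exactly when $D$ lies within one tile.

Let $g$ accept $\langle D\rangle$ when $|D|\le1$. Then (T1) holds with footprints $\{\langle D\rangle:D\subseteq S,\ |D|\ge2\}$, so $\ell<2^d$. Property (T2) holds with test instances $\langle S\rangle$.

For (T3), note that $h$ must accept every $\langle\{w\}\rangle$. For a term $\tau$ of $h$, let $D_\tau$ be the set of guards $w$ with $\langle\{w\}\rangle\in\tau$. The nonempty sets $D_\tau$ cover $W$. Cubes are closed under bitwise "and", so $h$ accepts $\langle D_\tau\rangle$ for each of them. Since every target rejects $\langle D\rangle$ when $|D|>d$, we have $|D_\tau|\le d$, as required.

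Any tiled family can be padded with further variables by adding them, unnegated, to all terms and conjoining them with $g$.

**Theorem 1** *For $k\ge2$, $0<q\le1/(16k)$ and $n\ge k\lg(1/q)$,*
$$\mathrm{QC}(n,k,p)\ \ge\ \mathrm{QC}_{\rm mon}(n,k,p)\ \ge\ \frac{(8kq)^{-\gamma_k}}{4k(n+1)} .$$

**Proof:** Apply Lemma 1 to the partition family with $d=\lfloor\lg(1/(4kq))\rfloor\ge2$. A binomial variable with $kd$ trials and success probability $1/k$ has mode $d$, so it equals $d$ with probability at least $1/(kd+1)$. Hence $\binom{kd}{d}\ge\beta_k^d/(kd+1)$. Finally, $kd\le n$ and $\beta_k^d=(2^d)^{\gamma_k}\ge(8kq)^{-\gamma_k}$. ■

When $q=0$ we may instead take $d=\lfloor n/k\rfloor$. Thus, for fixed $k\ge2$, a learner with $k$-term hypotheses and no membership queries needs $2^{\Omega(n)}$ queries.

## 4 Learning with *k*-term Hypotheses

In this section we describe an algorithm that attains the exponent in Theorem 1. Fix $k\ge2$. We may assume that the terms of $h_*$ are prime implicants and that none is redundant. Let
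$$m=\left\lceil\lg\frac{n\ln3+\ln(1/\delta)}{q}\right\rceil,\qquad M=m+k .$$
Call the oracle *good* if every cube of dimension $m$ contains an instance that is not silent. There are at most $3^n$ such cubes, and each is entirely silent with probability at most $e^{-q2^m}$. So the oracle is good with probability at least $1-\delta$.

### 4.1 The Basic Framework

The algorithm keeps a set $T$ of prime implicants that it guesses to be terms of $h_*$. It collects positive counterexamples in a set $P$ and negative ones in a set $N$. A *small span* is the span of a subset of $P$, provided this span has dimension at most $M$.

As long as possible, the algorithm covers $P$ by small spans and uses only equivalence queries. When this becomes impossible, and the guess $T$ is right, the counterexamples have exposed a large piece of some other term. It then uses membership queries to find that term. The procedure is shown in Figure 1.

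```
EXTEND(T):
  P ← ∅;  N ← ∅
  While P can be covered by at most k − |T| small spans that avoid N
      h ← the disjunction of T and such a cover
      If Equiv(h) = "yes" Then halt the algorithm and output h
      Add the counterexample to P if positive, and to N if negative
  If |T| < k
      R ← PROBE-SET(P, the last cover used)
      For each t ∈ FIND-TERMS(R) with t ∉ T
          EXTEND(T ∪ {t})
```

Figure 1: The learning algorithm is the call EXTEND$(\emptyset)$. When $P$ is empty the empty cover is used.

### 4.2 Choosing the Membership Queries

Testing each possible piece separately would cost an extra factor of about $1/q$. To avoid this, PROBE-SET builds one set $R$ of instances that serves for all of them.

Let $Z$ be the set of variables that are free in some cube of the last cover, so $|Z|\le kM$. That cover contains all but at most one point of $P$. Hence the points of $P$ show at most $k+1$ different patterns outside $Z$. For each nonempty set of these patterns, form the set of variables on which they do not all agree, and let $\mathcal D$ be the resulting family. Then $|\mathcal D|\le2^{k+1}$. For the span of any subset of $P$, the free variables outside $Z$ form a member of $\mathcal D$.

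For $k\ge3$, let $R$ consist of all instances $y\oplus(U\cup V)$ obtained by choosing

* $y\in P$, $\Delta\in\mathcal D$ and $0\le j\le\min(M,|\Delta|)$,
* a subset $U$ of the first $j$ variables of $\Delta$, and
* a set $V\subseteq Z$ with $|V|\le M-j$.

For $k=2$ that set may be too large, and we use a different one. Let $J$ consist of the first $2M$ free variables of the span of $P$, or all of them if there are fewer. Put in $R$ every $y\oplus V$ with $y\in P$ and $V\subseteq J$. In addition, for each literal, take the span of the points of $P$ that satisfy it. If this span has dimension at least $M$, add one of its $M$-dimensional subcubes to $R$.

### 4.3 Recovering a Term

To focus on one term we turn the others off. This is the idea behind Angluin's discriminants [Ang87], which Goldman and Mathias also use. We need to guess only the literals that isolate a single term. For every term $\rho$ with fewer than $k$ literals, FIND-TERMS$(R)$ does the following.

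1. Query $v^\rho$ for all $v\in R$. If the instances answered "yes" span a cube of dimension at least $m$, choose an $m$-dimensional subcube $E$ of it. Otherwise go to the next $\rho$.
2. For each literal of $E$ that is not in $\rho$, query the whole cube obtained from $E$ by complementing that literal. Mark the literal if some answer is "yes".
3. Form candidates by deleting from $E$ all marked literals and any subset of the literals of $\rho$.
4. Return each candidate of dimension at least $M$ that passes the test below, and that fails it whenever one more literal is deleted.

To test a cube $\tau$ of dimension at least $M$, consider every term $\sigma$ with at most $k$ literals that meets $\tau$. Query all of one $m$-dimensional subcube of $\tau\cap\sigma$. The cube $\tau$ passes if every $\sigma$ yields at least one "yes".

## 5 Analysis

Throughout this section the oracle is assumed to be good, and hidden constants depend on $k$. We first prove that the algorithm succeeds, and then count its queries.

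### 5.1 Correctness of EXTEND

**Lemma 2** *Suppose that $P$ is partitioned into at most $k$ classes, and some class has a span of dimension greater than $M$. Then $R$ contains an $M$-dimensional subcube of the span of one of the classes.*

**Proof:** First let $k\ge3$, and take a class whose span has dimension greater than $M$. Let $y$ be one of its points, let $\Delta\in\mathcal D$ be the set of free variables of its span outside $Z$, and let $j=\min(M,|\Delta|)$. The span has at least $M-j$ free variables in $Z$. Starting at $y$, free $M-j$ of these and the first $j$ variables of $\Delta$. The resulting cube lies in the span and in $R$.

Now let $k=2$. If there are two classes and their spans are disjoint, then some variable separates them. Each class is then the set of points of $P$ satisfying some literal, and $R$ contains the required cube by construction.

Otherwise, every variable free in the span of $P$ is free in the span of some class. If $|J|=2M$, one class has at least $M$ free variables in $J$. If $|J|<2M$, then $J$ contains all free variables of every class, so the same is true. Since $R$ contains $y\oplus V$ for every $y$ in that class and every $V\subseteq J$, the lemma follows. ■

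**Lemma 3** *FIND-TERMS$(R)$ returns only prime implicants of $h_*$. It returns every term $t$ of $h_*$ for which $R$ contains an $M$-dimensional subcube of $t$.*

**Proof:** If a tested cube $\tau$ is an implicant, then each subcube queried in the test is positive and contains an instance that is not silent. So $\tau$ passes. If $\tau$ contains a negative instance, Observation 1 gives a $\sigma$ that meets $\tau$ and is entirely negative. So $\tau$ fails. This proves the first claim.

Since $t$ is not redundant, it contains an instance rejected by all other terms. Applying Observation 1 to those terms gives a $\rho$ with fewer than $k$ literals such that $h_*=t$ on $\rho$, and $v^\rho\in t\cap\rho$ for all $v\in t$.

For this $\rho$, the instances queried in step 1 include a subcube of $t\cap\rho$ of dimension at least $M-k+1=m+1$. Along each of its free variables, both halves contain an instance answered "yes". Thus $E$ exists. All "yes" answers in this step lie in $t\cap\rho$, so $E\subseteq t\cap\rho$.

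In step 2, complementing a literal of $t$ gives a cube inside $\rho$ and outside $t$, which is entirely negative. Complementing any other literal gives an $m$-dimensional subcube of $t$, which yields a "yes". The unmarked literals are therefore exactly those of $t$ and $\rho$. So $t$ is a candidate. It is a prime implicant of dimension at least $M$, and hence is returned. ■

**Lemma 4** *EXTEND$(\emptyset)$ succeeds, and makes $O(1)$ calls to EXTEND.*

**Proof:** A $k$-term DNF formula has at most $2^k-1$ prime implicants [MS86]. By Lemma 3 the recursion has branching less than $2^k$, and its depth is at most $k$. The members of $T$ are implicants, so each hypothesis is consistent with $P$ and $N$. No counterexample repeats within a call, and thus every loop terminates.

Consider a call in which $T$ is a set of terms of $h_*$. If $T$ contains all of them, the first equivalence query succeeds. Otherwise, suppose that the loop ends without success. Assign each point of $P$ to a term of $h_*$ containing it. None of these terms is in $T$, so there are at most $k-|T|$ classes. Their spans cover $P$ and avoid $N$. Since the loop has ended, one of them is not small.

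By Lemmas 2 and 3, FIND-TERMS returns a term of $h_*$ outside $T$. By induction, the algorithm either reaches a call in which $T$ is the set of all terms or succeeds earlier. ■

### 5.2 Time and Query Complexity

Let $\xi=1/(k-1)\le1$. For $0\le j\le M$, the binomial theorem gives
$$\sum_{i\le M-j}\binom{kM}{i}\ \le\ \frac{(1+\xi)^{kM}}{\xi^{M-j}}\ =\ \frac{\beta_k^M}{(k-1)^j}. \tag{1}$$

**Theorem 2** *Fix $k\ge2$ and let $q>0$. With probability at least $1-\delta$, EXTEND$(\emptyset)$ identifies any $k$-term DNF formula using hypotheses of at most $k$ terms and*
$$O\!\left(n^{2k}\left(\frac{n+\ln(1/\delta)}{q}\right)^{\gamma_k}\right)$$
*queries, in time polynomial in $n$, $1/q$ and $\ln(1/\delta)$.*

**Proof:** By Lemma 4 it suffices to bound the cost of one call.

We bound $|P|$ by Valiant's argument for $k$-CNF formulas [Val84]. By Observation 1, each new positive counterexample lies in a term $\sigma$ of at most $k$ literals that the current hypothesis rejects. No earlier point of $P$ lies in $\sigma$. These terms are therefore distinct, and $|P|\le(2n+1)^k$.

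A small span is determined by a point of $P$, a member of $\mathcal D$, and at most $M$ variables of $Z$. Here $P$, $Z$ and $\mathcal D$ refer to the end of the loop, whether or not it succeeded. By (1), there are at most $2^{k+1}|P|\beta_k^M$ small spans. Each negative counterexample permanently eliminates one of them. So there are $O(n^k\beta_k^m)$ equivalence queries.

For $k\ge3$ we have $2^j\le(k-1)^j$, and (1) gives $|R|\le2^{k+1}(n+1)|P|\beta_k^M$. For $k=2$ we have $|R|\le|P|4^M+2n2^M$ and $\beta_2=4$. In both cases $|R|=O(n^{k+1}\beta_k^m)$.

FIND-TERMS tries $O(n^{k-1})$ terms $\rho$. For each it makes at most $|R|+O(n^{k+1}2^m)$ membership queries. The total is $O(n^{2k}\beta_k^m)$, and $\beta_k^m=(2^m)^{\gamma_k}$ gives the stated bound.

Finally, the small spans can be listed by starting from single points and repeatedly adding a point of $P$. There are polynomially many, so a cover can be found in polynomial time by trying all sets of at most $k$ of them. The other steps are explicit enumerations of polynomial size. ■

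## 6 Monotone Formulas with Many Terms

We now let $k$ grow, and assume $0<p<1$. When $p$ is constant, the learner can see part of most footprints. We first show that a small fraction of silent footprints is enough for a lower bound. We then construct a harder family and prove that it is essentially the hardest possible.

### 6.1 Hiding a Few of the Terms

Call a tile *hidden* if its whole footprint is silent. This happens with probability $\alpha=p^\ell$.

**Lemma 5** *Suppose that $\alpha b\ge16$, $r\le\alpha b/(4d)$, and*
$$Q+1\ \le\ \tfrac14\,\alpha^2\Lambda\,(\alpha b/4)^{d-1}.$$
*Then a learner that uses at most $Q$ queries and hypotheses of at most $k+r$ terms succeeds on a tiled family with probability at most $1/2$.*

**Proof:** By (T1), the probability that exactly $u$ tiles of $\theta$ are hidden is $\pi_u=\binom bu\alpha^u(1-\alpha)^{b-u}$. By Chebyshev's inequality, $u<\alpha b/2$ has probability at most $4/(\alpha b)\le1/4$. Fix $u\ge\alpha b/2$ and let $j=\lceil u/2\rceil$. It suffices to show that the probability of succeeding with exactly $u$ hidden tiles is at most $\pi_u/4$.

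A successful run must reach rule 3. Consider the first time that it does, and suppose that $e$ distinct sets in (T3) have size $d$. Then
$$bd\le ed+(b+r-e)(d-1),$$
so $e\ge b-r(d-1)$. The corresponding tiles have all been examined and all belong to $\theta$. Hence at least $u-r(d-1)\ge u/2$ hidden tiles, and so at least $j$, are examined before rule 3 is first used.

Let $\nu_i$ be the number of tilings of a set of $id$ guards, with $\nu_0=1$. Choosing the tile that contains the first guard gives
$$\nu_i/\nu_{i-1}=\Lambda\binom{id-1}{d-1}\ge\Lambda\, i^{d-1}. \tag{2}$$

Fix the learner's coins, the silent instances, and a set $\theta_0$ of $b-u$ tiles with disjoint guard sets. We count the tilings $\theta$ on which the learner succeeds and whose non-hidden tiles are exactly $\theta_0$.

For such a tiling, list the distinct tiles outside $\theta_0$ in the order in which they are first examined. Each equivalence query adds at most one tile not in $\theta$. So the first $j$ members of $\theta$ on this list occur among its first $Q+j$ positions.

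These $j$ positions determine the $j$ tiles, because they allow the run to be replayed until the last of them is examined. Indeed, by (T1) the answers to membership queries depend only on $\theta_0$ and the silent instances. Rule 1 does not depend on $\theta$. Rule 2 needs to know only whether the tile being examined is in $\theta$, and rule 3 is not yet used. The number of tilings being counted is therefore at most
$$\binom{Q+j}{j}\nu_{u-j}\le(Q+1)^j\nu_{u-j}.$$

The count is zero unless no tile of $\theta_0$ is hidden, an event of probability $(1-\alpha)^{b-u}$. There are $\binom bu\nu_b/\nu_u$ choices of $\theta_0$, and each tiling has probability $1/\nu_b$. So the probability of succeeding with exactly $u$ hidden tiles is at most
$$\binom bu(1-\alpha)^{b-u}(Q+1)^j\frac{\nu_{u-j}}{\nu_u}
\ \le\ \pi_u\,\alpha^{-u}\left(\frac{Q+1}{\Lambda(\alpha b/4)^{d-1}}\right)^{j}
\ \le\ \pi_u\,\alpha^{2j-u}4^{-j}\ \le\ \frac{\pi_u}{4}.$$
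The first inequality uses (2) for $u-j<i\le u$, where $i\ge u/2\ge\alpha b/4$. ■

**Corollary 1** *For every fixed $0<p<1$ and $d\ge2$ there is an $\epsilon>0$ such that learning monotone $k$-term formulas over $dk$ variables, with DNF hypotheses of at most $(1+\epsilon)k$ terms, requires $\Omega(k^{d-1})$ queries. In particular, for such $p$, no learner uses both polynomially many queries and hypotheses of $k+o(k)$ terms.*

**Proof:** Apply Lemma 5 to the partition family. Here $b=k$ and $\alpha$ is a positive constant, so we may take $\epsilon=\alpha/(4d)$. ■

### 6.2 Labeling the Terms

In the partition family a hidden term is one of about $n^d$ possibilities. We now raise this to about $n^{2d}$, while increasing the footprints by only a factor of about $d$. The labels arise from vertex covers. A minimum vertex cover of a complete graph omits one vertex, and any vertex may be the one omitted.

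In addition to the guards, take $d$ disjoint groups $X_1,\dots,X_d$, each of $a\ge2$ variables called *selectors*. A label is a set containing one selector from each group, so $\Lambda=a^d$. A *mask* is a set of three selectors, two from one group and one from another.

Write $\langle C;D\rangle$ for the instance in which exactly the selectors in $C$ are on and exactly the guards in $D$ are off. We use the same symbol for the monotone term whose least instance this is. That term accepts $\langle C';D'\rangle$ if and only if $C'\supseteq C$ and $D'\subseteq D$.

The formula $f_\theta$ has the following terms:

* **(i)** $\langle\emptyset;\emptyset\rangle$, and $\langle C;W\rangle$ for every mask $C$;
* **(ii)** $\langle\{x\};\{w\}\rangle$ for every $(c,S)\in\theta$, every $w\in S$, and every selector $x\notin c$;
* **(iii)** $\langle c;S\rangle$ for every $(c,S)\in\theta$.

If there are $k_0$ terms of type (i), then
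$$k=k_0+bd\cdot d(a-1)+b. \tag{3}$$

**Lemma 6** *These formulas form a tiled family with $\ell<(d+1)2^d$.*

**Proof:** Let $g$ consist of the terms of type (i) and the terms $\langle\{x\};\{w\}\rangle$ for all selectors $x$ and guards $w$. To compare $f_\theta$ with $g$, consider an instance $\langle C;D\rangle$ accepted by no term of type (i). Then $D\ne\emptyset$ and $C$ contains no mask.

Suppose that $D=\{w\}$, where $w$ lies in the tile $(c,S)\in\theta$. Then $g$ accepts when $C\neq\emptyset$, and $f_\theta$ accepts when $C$ is not a proper subset of $c$. Suppose instead that $|D|\ge2$. Then $g$ rejects, and $f_\theta$ accepts when $C\supseteq c$ and $D\subseteq S$ for some $(c,S)\in\theta$. This forces $C=c$, since every proper superset of a label contains a mask.

Hence (T1) holds with the footprints
$$\{\langle C;\{w\}\rangle:\emptyset\ne C\subsetneq c,\ w\in S\}\ \cup\ \{\langle c;D\rangle:D\subseteq S,\ |D|\ge2\}.$$
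Each has the same size $\ell<(d+1)2^d$, and tiles with disjoint guard sets have disjoint footprints. Property (T2) holds with the test instance $\langle c;S\rangle$.

We now prove (T3). The following instances, which we call *anchors*, are accepted by every target:

* the $k_0$ instances listed in (i);
* the *pair anchors* $\langle\{x,x'\};\{w\}\rangle$, where $x\ne x'$ are in the same group and $w\in W$;
* the *label anchors* $\langle c;\{w\}\rangle$, where $c$ is any label and $w\in W$.

Let $h$ have at most $k+r$ terms and be correct on settled instances. Then $h$ accepts all anchors. For each term $\tau$ of $h$ that accepts an anchor, let $\langle C_\tau;D_\tau\rangle$ be the bitwise "and" of the anchors that it accepts. Thus $C_\tau$ is the intersection of their selector sets, and $D_\tau$ is the union of their guard sets. The cube $\tau$ contains this instance, so *some target must accept it*.

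First, a term that accepts an anchor of type (i) accepts no other anchor. The "and" of $\langle\emptyset;\emptyset\rangle$ with another anchor is $\langle\emptyset;D\rangle$ with $D\ne\emptyset$. The "and" of a mask anchor with another anchor is $\langle C;W\rangle$ with $|C|\le2$. Every target rejects both kinds of instance, since $|W|>d$. So at least $k_0$ terms of $h$ are used for these anchors alone.

Each remaining term that accepts an anchor has $D_\tau\ne\emptyset$, and $C_\tau$ contains no mask. There are two cases.

* If $D_\tau=\{w\}$, then $C_\tau\ne\emptyset$. We say that $\tau$ *belongs to* $w$, and we choose a selector in $C_\tau$ as its *representative*.
* If $|D_\tau|\ge2$, then $C_\tau$ is a label and $|D_\tau|\le d$. We say that $\tau$ is *shared*. A shared term accepts no pair anchor, because a label meets at least two groups.

Fix a guard $w$. Each pair anchor $\langle\{x,x'\};\{w\}\rangle$ is accepted by a term belonging to $w$, whose representative must be $x$ or $x'$. The representatives of the terms belonging to $w$ thus include at least $a-1$ selectors of each group. So at least $d(a-1)$ terms belong to $w$.

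Suppose that exactly $d(a-1)$ do. Then one selector in each group represents none of them, and these selectors form a label $c$. No term belonging to $w$ accepts the label anchor $\langle c;\{w\}\rangle$, since its representative would lie in $c$. Hence a shared term $\tau$ accepts that anchor, and $w\in D_\tau$.

It follows that $W$ is covered by the sets $D_\tau$ of the shared terms, together with the sets $\{w\}$ for those $w$ to which more than $d(a-1)$ terms belong. By (3) there are at most $b+r$ such sets. If one has size $d$, it is $D_\tau$ for a shared term $\tau$, and $h$ accepts the test instance of the tile $(C_\tau,D_\tau)$. ■

### 6.3 A Matching Upper Bound

For the upper bound we use the downward search of Angluin and Slonim [AS94], followed by an exhaustive search for a $k$-term hypothesis. An *$s$-descendant* of an instance is obtained by turning off at most $s$ of its variables. As before, we identify a monotone term with its least instance.

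**Lemma 7** *If the positive integer $s$ satisfies $(2^s-1)/(2s)\ge\log_{1/p}(6nk)$, then $\mathrm{QC}_{\rm mon}(n,k,p)=O\big(k(n+1)^{2s}\big)$.*

**Proof:** Call a positive instance *stuck* if none of its proper $s$-descendants is answered "yes".

Let $t$ be a term of the target, and let $y$ lie above $t$ at distance $j\ge s$. Among the $j$ extra variables that are on in $y$, choose $\lfloor j/s\rfloor\ge j/(2s)$ disjoint sets of size $s$. Turning off a nonempty subset of any one of them gives a positive $s$-descendant. Thus $y$ is stuck with probability at most
$$p^{j(2^s-1)/(2s)}\le(6nk)^{-j}.$$
Summing over $t$ and $y$ gives at most $k\sum_{j\ge1}n^j(6nk)^{-j}\le1/5$. So we may assume that every stuck instance is within distance $s-1$ of every target term that it satisfies. In particular, there are at most $k(n+1)^{s-1}$ stuck instances.

The learner keeps a set $Y$ of stuck instances, initially empty. Its *candidates* are the $(s-1)$-descendants of members of $Y$. It proposes any disjunction of at most $k$ candidates that accepts all of $Y$ and rejects all negative counterexamples so far. One exists, because every target term below a member of $Y$ is a candidate.

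Given a positive counterexample, the learner repeatedly moves to a proper $s$-descendant answered "yes" until it is stuck. This takes at most $(n+1)^{s+1}$ queries. The hypothesis is monotone and rejects the counterexample, so the instance reached is not yet in $Y$. The learner adds it.

There are thus at most $k(n+1)^{s-1}$ positive counterexamples and at most $k(n+1)^{2s}$ membership queries. Each negative counterexample permanently eliminates one of at most $k(n+1)^{2s-2}$ candidates. ■

**Theorem 3** *Let $p=p(n)\in(0,1)$ and $L=\log_{1/p}n$. Suppose that $L\to\infty$ and $\lg L=n^{o(1)}$. Then for every constant $\kappa\ge3$,*
$$\max_{k\le n^\kappa}\mathrm{QC}_{\rm mon}(n,k,p)=n^{(2+o(1))\lg L}.$$
*For fixed $0<p<1$ this is $n^{(2+o(1))\lg\lg n}$.*

**Proof:** Since $\log_{1/p}(6nk)=O(L)$, Lemma 7 applies with $s=\lg L+\lg\lg L+O(1)$. This gives the upper bound.

For the lower bound, use the family of Lemma 6, padded to $n$ variables, with
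$$d=\lfloor\lg L-2\lg\lg L\rfloor,\qquad a=b=\lfloor n/(2d)\rfloor=n^{1-o(1)}.$$
There are at most $n/2$ selectors and at most $n/2$ guards, so (3) gives $k\le n^3$. For large $n$ we have $\ell<(d+1)2^d\le L/\lg L$. Hence $\alpha=n^{-\ell/L}=n^{-o(1)}$ and $\alpha b=n^{1-o(1)}$. By Lemma 5 with $r=0$, the number of queries needed is at least
$$\tfrac14\alpha^2a^d(\alpha b/4)^{d-1}-1=n^{(2d-1)(1-o(1))}=n^{(2-o(1))\lg L}.$$
■

## 7 Concluding Remarks

We have determined the price of missing answers for learners with $k$-term hypotheses in two settings. For fixed $k\ge2$ the exponent of $1/q$ is $\gamma_k$. For fixed $0<p<1$ and monotone targets with up to $n^3$ terms, the exponent of $n$ is $(2+o(1))\lg\lg n$.

The same bounds hold for persistent false negative errors, where each positive instance is answered "no" with probability $p$. Our algorithms act only on whether an answer is "yes", so the upper bounds carry over. A learner can simulate such an oracle by reading "I don't know" as "no", so the lower bounds do too.

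Several questions remain. Theorems 1 and 2 do not determine the best exponent of $n$, and the running time of EXTEND has a larger exponent of $1/q$ than its query complexity. It would also be interesting to know whether Corollary 1 has a converse. For fixed $p$ and $\epsilon$, can monotone $k$-term formulas be learned with polynomially many queries using hypotheses of $(1+\epsilon)k$ terms?
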